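# Slice Selection for Co-Clustering

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction · 2 Related Work · 3 Contribution of this Work · 4 Other objectives and open cases

## 1 Introduction

Co-clustering groups the rows and the columns of a table so that the resulting blocks are nearly constant. Often many tables share the same rows and columns, and one grouping has to serve them all. This problem appears as the subroutine `Co-Cluster2` in the work of Kumar and Gurjar [KG08], which clusters two dimensions of an array and leaves the third free.

For example, take one movie-by-viewer table for each day, and call these tables *slices*. We want k groups of movies and l groups of viewers, while the value of a block may change from day to day. How many days must be kept, with weights, so that every grouping retains its cost up to a factor 1 ± ε?

There are kl blocks, and each could be informative on a different day. Flattening the array and applying feature selection does give a bound proportional to kl. We show that, for fixed ε and any finite ℓ_p norm, about k + l slices suffice, up to logarithmic factors.

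### 1.1 Co-Clustering of slices

Let $X=X_1\times\dots\times X_d$ have $N$ elements, and let $A_1,\dots,A_T\in\mathbb R^X$ be the slices. A *co-clustering* $P=(P_1,\dots,P_d)$ partitions each $X_i$ into at most $k$ parts, where $2\le k\le N$. Unequal numbers of clusters are covered by taking the largest. Its *blocks* are the products of parts. For $1\le p<\infty$, its costs are

$$f_t(P)=\sum_{\text{blocks }B}\ \min_{\mu}\sum_{x\in B}|A_t(x)-\mu|^p,\qquad F(P)=\sum_t f_t(P).$$

We write $f_t(P_i)$ for the *one-sided* cost, in which the other dimensions are split into singletons.

For $0<\varepsilon\le1/2$, an *ε-summary* is a vector of weights $w_t\ge0$ such that

$$\Big|\sum_t w_tf_t(P)-F(P)\Big|\le\varepsilon F(P)\quad\text{for every }P.$$

Its *size* is the number of nonzero weights. We prove three bounds on the worst-case size.

- For $p=2$, size $O(d^{c}k\varepsilon^{-2}\log^4(k/\varepsilon))$ suffices, with $c$ an absolute constant. This does not depend on $N$ or $T$.
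- For every fixed $p<\infty$ and $d$, size $k(\varepsilon^{-1}\log N)^{O(p)}$ suffices.
- Size $\Omega_p(dk\,\varepsilon^{-\max(2,p)})$ can be necessary.

So the number of slices follows the number of clusters, $dk$, rather than the number of blocks, $k^d$. For $p=2$ and fixed $d$, the answer is determined up to a factor $\log^4(k/\varepsilon)$.

## 2 Related Work

The starting point is [KG08], which extends the approximation algorithm of [ADK08] to three dimensions. Arrays of any order are treated in [JSB09]. These analyses rest on versions of the following inequality, which we apply to each slice separately.

**Lemma 1.** *For every $t$ and $P$,*
$$\max_i f_t(P_i)\le f_t(P)\le\Big(2\sum_i f_t(P_i)^{1/p}\Big)^p.$$

*Proof.* Refining blocks cannot raise the cost. For the second inequality, let $\Pi_i$ average over the parts of $P_i$ along dimension $i$. It is a contraction in $\ell_p$ and fixes the one-sided centers, so $\|A_t-\Pi_iA_t\|_p\le2f_t(P_i)^{1/p}$. Now telescope $A_t-\Pi_1\cdots\Pi_dA_t$. □

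The closest earlier result concerns feature selection for k-means. It improves on [BM13].

**Theorem 2** ([CEM+15, Theorem 15]). *For $p=2$ and any finite point set, $O(K/\varepsilon^2)$ reweighted coordinates preserve the cost of every $K$-clustering within $1\pm\varepsilon$, up to an additive constant independent of the clustering.*

A co-clustering is a $k^d$-clustering of the $N$ points $(A_t(x))_t$, so this gives $O(k^d/\varepsilon^2)$ slices. No improvement in one-sided feature selection can remove the exponent $d$. Indeed, Theorem 8 below, applied to a single dimension, shows that a summary for *all* $k^d$-clusterings can need $\Omega(k^d/\varepsilon^2)$ coordinates.

Random projections reach a smaller dimension for Euclidean costs [MMR19], but they mix the slices. Fiber selection for tensors [SWZ19] produces one good low-rank approximation, which is a different guarantee. When each slice has one nonzero entry, our problem essentially contains hypergraph coverage, where near-linear sparsifiers are known [CKN20].

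We borrow several ideas:

- repeated random halving, from [Tal90];
- leverage-plus-residual scores, from [CEM+15];
- a change of density for finite subsets of $\ell_p$, in the spirit of [Sch87];
- Maurey's empirical method;
- a level-set argument resembling [HR16].

The main new step is a short description of a partition of one dimension that stays accurate however the other dimensions are partitioned.

Besides the inequalities of Bernstein and Khintchine, we use five standard facts. Here $\sigma$ is a vector of independent random signs, and $\Gamma$ has independent standard Gaussian entries.

- **(F1)** If $\|v(P)-v(P')\|_2\le\|u(P)-u(P')\|_2$ on a finite family, then $\mathbb E\max|\langle\sigma,v\rangle|=O(\max\|v\|_2+\mathbb E\max\langle\Gamma,u\rangle)$. This follows from the Sudakov–Fernique inequality [BLM13].
- **(F2)** For a finite set $\mathcal V$, $\mathbb E\max_{v\in\mathcal V}|\langle\sigma,v\rangle|\le\max\|v\|_2\sqrt{2\log(2|\mathcal V|)}$ [BLM13].
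- **(F3)** Let $Y$ be a random $r\times r$ matrix with $0\preceq Y\preceq\mathrm{Id}/\lambda$ and $\mathbb EY\preceq\mathrm{Id}$, and let $\delta\le1$. The mean of $n$ independent copies is within $\delta$ of $\mathbb EY$ in operator norm, except with probability $2re^{-3n\lambda\delta^2/8}$ [Tro12].
- **(F4)** The empirical distribution function of $m$ independent samples is uniformly within $\beta$ of the true one, except with probability $2e^{-2m\beta^2}$ [Mas90].
- **(F5)** Every $k$-point metric has a graph with $O(k)$ edges whose shortest paths stretch distances by $O(\log k)$ [ADD+93].

## 3 Contribution of this Work

### 3.1 Selecting the slices

As in [KG08], we use an α-approximation algorithm for one-sided clustering, with α constant. For the existence statements one may take α = 1.

**Algorithm 1** `Halve(A,k)`

**Require:** An array with $T$ slices.
**Ensure:** At most $3T/4$ of the slices, rescaled.

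1. For each dimension $i$, find an α-approximate one-sided $k$-clustering. Let $B_i$ average over its parts.
2. Compute scores $s_t$, using (1) for Theorem 3 and (5) for Theorem 4.
3. Let $\mathcal T$ be the set of slices whose score is at most twice the mean score.
4. Draw signs $\sigma_t$ for $t\in\mathcal T$. If most are positive, negate all of them.
5. Delete the slices with sign $-1$, and multiply those with sign $+1$ by $2^{1/p}$.

Since $|\mathcal T|\ge T/2$, at least a quarter of the slices are deleted. Every cost changes by a factor within $1\pm\mathrm{Err}$, where

$$\mathrm{Err}=\max_{P:\,F(P)>0}\ \frac{\big|\sum_{t\in\mathcal T}\sigma_tf_t(P)\big|}{F(P)}\le1 .$$

Negating all signs does not affect Err, so we analyze independent signs.

**Algorithm 2** `Select(A,k,T*)`

**Require:** An array and a target size $T_*$.
**Ensure:** At most $T_*$ weighted slices.

1. While more than $T_*$ slices remain, replace $A$ by `Halve(A,k)`.
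2. Return the remaining slices. A slice that was rescaled $j$ times has weight $2^j$.

**Theorem 3.** *For $p=2$, every array has an ε-summary of size $O(d^ck\varepsilon^{-2}\log^4(k/\varepsilon))$, where $c$ is an absolute constant.*

**Theorem 4.** *For $1\le p<\infty$, every array has an ε-summary of size $O_{p,d}\big(k(\varepsilon^{-1}\log N)^{13p+26}\big)$.*

In both cases `Select` finds such a summary with probability at least 9/10, with constants depending on α. It makes $O(d\log T)$ calls to the one-sided algorithm and polynomially many further operations on real numbers. Both theorems follow from a bound on one round.

**Lemma 5.** *Let $T\ge k$ and $\Lambda=\log(NT)$.*

*(a) For $p=2$ and the scores (1), $\mathbb E\,\mathrm{Err}=O\big(d^{O(1)}\sqrt{k/T}\,\log^2T\big)$.*

*(b) For the scores (5), $\mathbb E\,\mathrm{Err}=O_{p,d}\big(\Lambda\,(k\Lambda^{p+4}/T)^{1/(6p+11)}\big)$.*

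*Proof of Theorems 3 and 4.* In each executed round, $T$ exceeds $T_*$ and falls by a factor of at least $4/3$. Each bound in Lemma 5 is a negative power of $T$ times a power of a logarithm. Its sum over the rounds is therefore at most a constant times its value at $T_*$.

For $T_*$ of the stated size, this sum is at most $\varepsilon/20$. In case (b) we use $\log(N/\varepsilon)=O(\varepsilon^{-1}\log N)$. By Markov's inequality, with probability at least 9/10 the errors add up to at most $\varepsilon/2$. The product of the factors $1\pm\mathrm{Err}$ then lies in $[1-\varepsilon,1+\varepsilon]$. □

### 3.2 Proof of correctness for the Frobenius norm

We prove Lemma 5(a). In this subsection, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\lesssim$ hides factors polynomial in $d$ and α. A superscript $(i)$ unfolds a slice, or the whole array, into a matrix with rows indexed by $X_i$.

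Put $\bar A_t=B_1\cdots B_dA_t$, $E_t=A_t-\bar A_t$ and $e=\sum_t\|E_t\|^2$. Telescoping and Lemma 1 give $e\lesssim F(P)$ for every $P$.

Factor $\bar A^{(i)}=W_iH_i$, where $H_i$ has at most $k$ rows and these are orthonormal. Then $W_i$ has at most $k$ distinct rows. Let $H_{i,t}$ consist of the columns of $H_i$ that belong to slice $t$. With $0/0=0$, define

$$s_t=\sum_i\|H_{i,t}\|^2+k\|E_t\|^2/e.\tag{1}$$

The scores sum to at most $(d+1)k$. With $s=2(d+1)k/T$, every $t\in\mathcal T$ therefore satisfies

$$\|H_{i,t}\|^2\le s,\qquad\|E_t\|^2\le se/k.\tag{2}$$

For a co-clustering $P$, let $\Pi=\bigotimes_i\Pi_i$ and $L_i=\mathrm{Id}-\Pi_i$. Let $I(x)$ be the part of $P_i$ containing $x$. The triangle inequality gives $\|L_iW_i\|^2=\|L_i\bar A^{(i)}\|^2\lesssim F(P)$. Expand

$$f_t(P)=\|E_t\|^2-\|\Pi E_t\|^2+2\langle(\mathrm{Id}-\Pi)\bar A_t,E_t\rangle+\|(\mathrm{Id}-\Pi)\bar A_t\|^2.\tag{3}$$

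The last term sums over $t$ to $\lesssim F(P)$. We bound the contribution of each term to $\mathbb E\,\mathrm{Err}$.

**The first two terms.** By (2), each is a vector indexed by $\mathcal T$ of norm at most $e\sqrt{s/k}$. The first does not depend on $P$, so it contributes $\lesssim\sqrt{s/k}$.

For the second, let $U_i$ have columns $\mathbf 1_I/\sqrt{|I|}$ for $I\in P_i$, padded with zeros to $k$ columns. Then $\|\Pi E_t\|=\|(\bigotimes_iU_i^\top)E_t\|$. Changing one dimension at a time gives

$$\big|\|\Pi E_t\|^2-\|\Pi'E_t\|^2\big|\le2\sqrt{se/k}\,\sum_i\|(U_i-U_i')^\top E_t^{(i)}\|.$$

So (F1) applies with $u(P)=2\sqrt{dse/k}\,(U_i^\top E^{(i)})_i$. Write $E_x$ and $\Gamma_j$ for the rows of $E^{(i)}$ and $\Gamma$. Two applications of Cauchy–Schwarz give

$$\langle\Gamma,U_i^\top E^{(i)}\rangle\le\sqrt k\,\Big(\sum_x\max_{j\le k}\langle\Gamma_j,E_x\rangle^2\Big)^{1/2}.$$

The right side does not depend on $P$ and has expectation $O(\sqrt{ke\log k})$. Since $e\lesssim F(P)$, this term contributes $\lesssim\sqrt{s\log k}$.

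**The cross term.** Put $\chi_t(P)=\langle(\mathrm{Id}-\Pi)\bar A_t,E_t\rangle$, and first restrict to $F(P)\le\varphi$. By (2), $\|(\chi_t)_{t\in\mathcal T}\|\lesssim\sqrt{se\varphi/k}$.

If only dimension $i$ changes, then $\chi_t$ changes by
$$\big\langle W_i^\top(L_i-L_i')E_t^{(i)},\,H_{i,t}R\big\rangle,\qquad R=\textstyle\bigotimes_{j\ne i}\Pi_j.$$
Thus (F1) applies with $u(P)=\sqrt{ds}\,(W_i^\top L_iE^{(i)})_i$. Dropping the index $i$,

$$\langle\Gamma,W^\top LE\rangle=\sum_x\operatorname*{avg}_{z\in I(x)}(W_x-W_z)\Gamma E_x^\top\le\sqrt2\,\|LW\|\Big(\sum_x\zeta_x^2\Big)^{1/2}.$$

Here $\zeta_x$ is the largest value of $|h\Gamma E_x^\top|$ over the at most $k$ unit vectors $h=(W_x-W_z)/\|W_x-W_z\|$. We also used $\sum_x\operatorname{avg}_z\|W_x-W_z\|^2=2\|LW\|^2$.

Since $\mathbb E\zeta_x^2\lesssim\|E_x\|^2\log k$, (F1) gives the bound $\lesssim\sqrt{se\varphi\log k}$. Divide by $\varphi$ and sum over dyadic values of $\varphi$, starting from the least positive cost, which is $\gtrsim e$. The contribution is $\lesssim\sqrt{s\log k}$.

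**The last term.** For symmetric matrices $0\preceq K_i\preceq\mathrm{Id}$, define

$$g_t(K)=\Big\langle\bar A_t,\Big(\mathrm{Id}-\bigotimes_i(\mathrm{Id}-K_i)\Big)\bar A_t\Big\rangle,\qquad Z_i(K)=W_i^\top K_iW_i.$$

The last term of (3) is $g_t(L)$. For positive semidefinite matrices, put
$$\Delta(Z,Z')=\max_{\|h\|=1}\big|\sqrt{h^\top Zh}-\sqrt{h^\top Z'h}\big|.$$

Fix all dimensions but $i$, and let $R=\bigotimes_{j\ne i}(\mathrm{Id}-K_j)$. Then $g_t=\rho+\sum_hh^\top Z_ih$, where $\rho\ge0$ does not depend on $K_i$ and $h$ runs over the columns of $H_{i,t}R^{1/2}$. These columns have total squared norm at most $s$. The triangle inequality, applied one dimension at a time, gives

$$\big|\sqrt{g_t(K)}-\sqrt{g_t(K')}\big|\le\sqrt s\,\sum_i\Delta\big(Z_i(K),Z_i(K')\big).\tag{4}$$

Let $v(P)=(g_t(L)/F(P))_{t\in\mathcal T}$. We have $\|v\|_1\lesssim1$. Taking $K'=0$ in (4) gives $v_t\lesssim s$. We now cover these vectors at radius $\lesssim\gamma\sqrt s$, for $T^{-1/2}\le\gamma\le1$.

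*Describing one dimension.* We have
$$Z_i(L)=\tfrac12\sum_x\operatorname*{avg}_{z\in I(x)}(W_x-W_z)^\top(W_x-W_z).$$
So $Z_i(L)/F(P)=\tau Z$, where $\tau\lesssim1$ and $Z$ is a convex combination of matrices $uu^\top$. The unit vectors $u$ come from a fixed list of at most $k^2$ vectors.

Let $\hat Z$ average $n=O(\gamma^{-2}\log T)$ samples from this combination. For each $\lambda=2^j\gamma^2<2$ with $j\ge0$, apply (F3) to $(Z+\lambda)^{-1/2}uu^\top(Z+\lambda)^{-1/2}$ with $\delta=\gamma/\sqrt\lambda$. With positive probability, all these $\lambda$ and all unit vectors $h$ satisfy

$$|h^\top(\hat Z-Z)h|\le\gamma\lambda^{-1/2}(h^\top Zh+\lambda).$$

Choosing the least such $\lambda\ge h^\top Zh$ shows $\Delta(Z,\hat Z)\le3\gamma$.

Record these samples, together with $\sqrt\tau$ rounded to a multiple of $\gamma$, for every dimension. Call the record the *sketch* of $P$. The logarithm of the number of sketches is $\lesssim\gamma^{-2}\log^2T$.

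*Removing the scale.* Suppose $P$ and $P'$ have the same sketch, and $\theta=F(P)/F(P')\le1$. Then $\Delta(Z_i(L),Z_i(\theta L'))\lesssim\gamma\sqrt{F(P)}$.

We also have $g_t(\theta L')\ge\theta g_t(L')$. Indeed, on each joint eigenspace of the projections $L_i'$, the two operators are either both zero, or equal to $1-(1-\theta)^j$ and $\theta$ for some $j\ge1$. Hence (4) gives

$$\sqrt{v_t(P')}-\sqrt{v_t(P)}\lesssim\gamma\sqrt s.$$

List the co-clusterings with a given sketch in order of increasing cost. Along this list, $\sqrt{v_t}$ exceeds its running minimum by $\lesssim\gamma\sqrt s$. Round the running minima to multiples of $\gamma\sqrt s$. Each is monotone and takes $\lesssim1/\gamma$ values, so only $\lesssim T/\gamma$ rounded vectors occur.

Two co-clusterings with the same sketch and the same rounded vector satisfy

$$\|v-v'\|_2\le\|\sqrt v-\sqrt{v'}\|_\infty\,\|\sqrt v+\sqrt{v'}\|_2\lesssim\gamma\sqrt s.$$

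This gives the cover, and the logarithm of its size is $\lesssim\gamma^{-2}\log^2T$.

*Chaining.* Write $v$ as a telescoping sum of representatives for $\gamma=1,\frac12,\frac14,\dots$, stopping near $T^{-1/2}$. Start from $0$, which is allowed because $\|v\|_2\lesssim\sqrt s$. By (F2), each level contributes $\lesssim\sqrt s\log T$. The remainder has $\ell_1$ norm $\lesssim\sqrt s$. The total is $\lesssim\sqrt s\log^2T$, which proves Lemma 5(a). □

### 3.3 Proof of correctness for all finite ℓ_p norms

We prove Lemma 5(b). From now on, $\lesssim$ and $O(\cdot)$ hide constants depending on $p$, $d$ and α.

The best center of a block is now a nonlinear function of its entries, and for $p=1$ it is unstable. We first replace it by a stable one. For a finitely supported real random variable $\xi$, let $V(\xi)=\min_\mu\mathbb E|\xi-\mu|^p$.

**Lemma 6.** *For $0<\eta\le1/4$ there is a function $\Phi$ of the distribution of $\xi$ with the following properties.*

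*(a) $\mathbb E|\xi-\Phi(\xi)|^p\le(1+O(\eta))V(\xi)$.*

*(b) $|\Phi(\xi)-\Phi(\xi')|\lesssim\eta^{-1}\|\xi-\xi'\|_p$ under any coupling.*

*(c) If the distribution functions of $\xi$ and $\xi'$ differ everywhere by at most $\beta=\eta^{p+2}$, then $|\Phi(\xi)-\Phi(\xi')|\lesssim\eta V(\xi)^{1/p}$.*

*Proof.* Let $r=\lceil\eta^{-p}\rceil$, and let $Q$ be the quantile function of $\xi$. Let $q_j$ be the mean of $Q$ on $[(j-1)/r,j/r]$. Define $\Phi$ as the least minimizer of $\sum_{j=2}^{r-1}|q_j-c|^p$.

This minimizer is monotone in each $q_j$ and commutes with translations, so it is 1-Lipschitz in the maximum norm. Part (b) follows from
$$|q_j-q_j'|\le r^{1/p}\|Q-Q'\|_p\le r^{1/p}\|\xi-\xi'\|_p.$$

For the other parts, translate so that $0$ is an optimal center. Then $|Q(u)|^p\min(u,1-u)\le V(\xi)$.

In (c), we have $\beta\le1/(2r)$, and $Q(u-\beta)\le Q'(u)\le Q(u+\beta)$ on $[1/r,1-1/r]$. Integrating over a bin gives $|q_j-q_j'|\lesssim r\beta\,(rV(\xi))^{1/p}\lesssim\eta V(\xi)^{1/p}$.

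For (a), the case $V(\xi)=0$ is trivial, so scale to $V(\xi)=1$. Jensen's inequality and the triangle inequality give $|\Phi|\le4$. The function $\psi(a)=|a-\Phi|^p-|a|^p$ is monotone, and $|\psi(a)|\lesssim1+|a|^{p-1}$. By monotonicity, the errors on the inner bins telescope:

$$\Big|\int_{1/r}^{1-1/r}\psi(Q)-\frac1r\sum_{j=2}^{r-1}\psi(q_j)\Big|\le\frac{|\psi(Q(1-1/r))-\psi(Q(1/r))|}{r}\lesssim r^{-1/p}.$$

By Hölder's inequality, the two outer bins contribute $\lesssim r^{-1/p}$ to $\int\psi(Q)$. The sum over $j$ is nonpositive by the choice of $\Phi$. Thus $\mathbb E\psi(\xi)\lesssim\eta$. □

**The scores.** Fix a dimension $i$. Call its indices $x$ *rows*, and call the tuples $y\in Y=\prod_{j\ne i}X_j$ *columns*. Put $\bar A=B_iA$, $E=A-\bar A$ and $e=\sum_t\|E_t\|_p^p$. Again $e\lesssim F(P)$ for every $P$.

Let $\delta(x,z)=\sum_{t,y}|\bar A_t(x,y)-\bar A_t(z,y)|^p$. With $0/0=0$, define

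$$\kappa_i(t,y)=\max_{x,z}\frac{|\bar A_t(x,y)-\bar A_t(z,y)|^p}{\delta(x,z)}+\frac ke\sum_x|E_t(x,y)|^p+\frac1{T|Y|},\qquad s_t=\sum_{i}\sum_y\kappa_i(t,y).\tag{5}$$

Apply (F5) to the at most $k$ distinct rows of $\bar A$, with the metric $\delta^{1/p}$. By following paths, the maximum in (5) is at most $O(\log^pk)$ times the sum of the same ratio over the $O(k)$ edges. For each edge, these ratios sum over $(t,y)$ to 1.

Hence $\sum_ts_t\lesssim k\log^pk$. Every $t\in\mathcal T$ therefore has $s_t\le s:=Ck\Lambda^p/T$, for a suitable constant $C\ge1$.

Fix a number $\varphi>0$ that is at least the cost of some co-clustering, so that $e\lesssim\varphi$. Call a row partition $\mathcal I$ *admissible* if it has at most $k$ parts and total one-sided cost at most $\varphi$. For such a partition, let $D(x)$ be the number

$$\operatorname*{avg}_{z\in I(x)}\delta(x,z)+\frac{\varphi}{k|I(x)|},$$

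rounded up to $\varphi$ times a power of two. The triangle inequality gives $\sum_xD(x)\le C_0\varphi$ for a constant $C_0$. So $D(x)$ has $O(\Lambda)$ possible values. The first two terms of $\kappa_i$ give

$$\operatorname*{avg}_{z\in I(x)}|A_t(z,y)-\bar A_t(x,y)|^p\lesssim\kappa_i(t,y)D(x).\tag{6}$$

Summing over $x$ and $y$ shows $f_t(\mathcal I)\lesssim s_t\varphi$. By Lemma 1,

$$f_t(P)\lesssim s_tF(P).\tag{7}$$

The next lemma is the main step. Its column partition is completely arbitrary. We write $f_t(\mathcal I,\mathcal J)$ for the cost of the blocks $I\times J$.

**Lemma 7.** *Let $0<\eta\le1/4$ and $0<\lambda\le s$. The admissible row partitions can be divided into $\exp(O(s\eta^{-6p-8}\Lambda^4/\lambda))$ classes with the following property. For $\mathcal I,\mathcal I'$ in the same class, every $t\in\mathcal T$, and every partition $\mathcal J$ of $Y$,*

$$|f_t(\mathcal I,\mathcal J)-f_t(\mathcal I',\mathcal J)|\lesssim\eta\big(f_t(\mathcal I,\mathcal J)+f_t(\mathcal I',\mathcal J)+\|E_t\|_p^p\big)+\lambda\varphi.$$

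*Proof.* Let $\beta=\eta^{p+2}$ and $m=O(\beta^{-2}\Lambda)$. By (F4) and a union bound, we can make the following choices once and for all.

- For each nonempty row set $I$, choose a list $\hat I$ of $m$ rows. Every $A_t(\cdot,y)$ has distribution functions on $I$ and on $\hat I$ within $\beta/2$ of each other.
- For each nonempty column set $J$, choose a list $\hat J$ of $m$ columns with the same property for every $A_t(x,\cdot)$ and every $\bar A_t(x,\cdot)$.

The distribution functions of $A_t$ on $I\times J$ and on $\hat I\times\hat J$ are then within $\beta$.

*Truncating the cost.* For $x\in I\in\mathcal I$ and $y\in J\in\mathcal J$, set

$$c=\Phi(A_t\text{ on }\hat I\times\hat J),\qquad c_0=\Phi(\bar A_t(x,\cdot)\text{ on }\hat J),$$
$$G=|A_t(x,y)-c|^p-|A_t(x,y)-c_0|^p.$$

Note that $c_0$ does not depend on $\mathcal I$. Abbreviate $f=f_t(\mathcal I,\mathcal J)$. Lemma 6(a,c) gives

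$$\sum_{x,y}|A_t(x,y)-c|^p=(1+O(\eta))f,\qquad\sum_{x,y}|A_t(x,y)-c_0|^p\lesssim f+\|E_t\|_p^p.\tag{8}$$

For the second bound, replace $A_t$ by $\bar A_t$ and back, and use that splitting $\mathcal I$ into singletons cannot raise the cost.

Let $\theta$ be the average of $\kappa_i(t,\cdot)$ over $J$, rounded up to a power of two. It has $O(\Lambda)$ possible values. For uniform $(z,y')\in I\times J$, put $\xi=A_t(z,y')$ and $\xi'=\bar A_t(x,y')$.

By (6), $\|\xi-\xi'\|_p^p\lesssim\theta D(x)$. Also $V(\xi')^{1/p}\le V(\xi)^{1/p}+\|\xi-\xi'\|_p$. Lemma 6(b,c) now yields

$$|c-c_0|\lesssim\eta V(\xi)^{1/p}+\eta^{-1}(\theta D(x))^{1/p}.$$

Young's inequality gives $|G|\lesssim\eta|A_t(x,y)-c|^p+\eta^{1-p}|c-c_0|^p$. Therefore, for some $M=O(\eta^{1-2p})$,

$$|G|\le O(\eta)\big(|A_t(x,y)-c|^p+V(\xi)\big)+M\theta D(x).$$

Let $\tilde G$ be $G$ clipped to the interval $[-M\theta D(x),M\theta D(x)]$. The values $V(\xi)$ sum over $(x,y)$ to $f$. Hence (8) gives

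$$f=\sum_{x,y}|A_t(x,y)-c_0|^p+\sum_y\sum_x\tilde G+O(\eta f),\qquad\sum_{x,y}|\tilde G|\lesssim f+\|E_t\|_p^p.\tag{9}$$

*Sampling the rows.* The number $\tilde G$ is determined by the *item* $(x,\hat I,D(x))$ and the *test* $(t,y,\hat J,\theta)$. There are $\exp(O(m\Lambda))$ possible items and tests.

Draw $n=\lceil s\eta^{-2p}m\Lambda/\lambda\rceil$ independent items of $\mathcal I$. Take the item of $x$ with probability $D(x)/(C_0\varphi)$, and a null item with the remaining probability. For each test, estimate $\sum_x\tilde G$ by adding up $(C_0\varphi/n)\,\tilde G/D(x)$ over the sample.

The estimate is unbiased. Its terms are bounded by $b=C_0\varphi M\theta/n$, and its variance is at most $b\sum_x|\tilde G|$. By Bernstein's inequality and a union bound, some sample has, for every test, error

$$\lesssim\Big(bm\Lambda\sum_x|\tilde G|\Big)^{1/2}+bm\Lambda\ \lesssim\ \eta\sum_x|\tilde G|+\frac{\theta}{s}\lambda\varphi.$$

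Assign one such sample to each $\mathcal I$, and classify the partitions by their samples. There are $\exp(O(nm\Lambda))$ classes, which is the stated bound.

For any $\mathcal J$, the values $\theta$ sum over $y$ to at most $2s$. Two partitions in the same class have the same estimates and the same first sum in (9). Summing the errors over $y$ proves the lemma. □

*Proof of Lemma 5(b).* Set $\eta=(s\Lambda^4)^{1/(6p+11)}$, so that $\eta\ge1/T$. We must show $\mathbb E\,\mathrm{Err}\lesssim\Lambda\eta$. Since $\mathrm{Err}\le1$, we may assume $\eta\le1/4$.

For $F(P)>0$, let $\varphi$ be $F(P)$ rounded up to a power of two, and put $v(P)=(f_t(P)/\varphi)_{t\in\mathcal T}$. Then $\|v\|_1\le1$. By (7), $v_t\le b_0$ for some $b_0=\Theta(s)$.

Only $\exp(O(\Lambda))$ values of $\varphi$ occur. To see this, let $\omega$ be the largest $p$-th power distance between two rows of an unfolding $A^{(i)}$ that share a part of $P_i$. Lemma 1 gives $\omega\lesssim F(P)\lesssim N\omega$, and $\omega$ has at most $dN^2$ possible values.

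Classify $P$ by $\varphi$ and by its class from Lemma 7 in each dimension. For $P,P'$ in the same class, pass from one to the other one dimension at a time. By Lemma 1, each intermediate co-clustering has cost $\lesssim\varphi$. Hence, for a constant $C_1$,

$$\sum_{t\in\mathcal T}\big(|v_t-v_t'|-C_1\lambda\big)_+\lesssim\eta.\tag{10}$$

Put $b_j=2^{-j}b_0$ and $h_j(a)=\min(a,b_j)-\min(a,b_{j+1})$. The first $O(\Lambda)$ vectors $h_j(v)$ add up to $v$, apart from a remainder of $\ell_1$ norm at most $\eta$.

At level $j$, take $\lambda=\eta s2^{-j}$. The function $h_j$ is 1-Lipschitz, and $h_j(v)$ has at most $1/b_{j+1}$ nonzero coordinates. By (10), $\|h_j(v)-h_j(v')\|_1\lesssim\eta$ within each class. Also $\|h_j(v)\|_2^2\le b_j$. Applying (F2) to one representative per class gives

$$\mathbb E\max_P|\langle\sigma,h_j(v)\rangle|\lesssim\eta+\sqrt{b_j\,s\eta^{-6p-8}\Lambda^4/\lambda}\ \lesssim\ \eta.$$

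Summing over the levels proves the claim. □

### 3.4 A lower bound on the number of slices

To calibrate the upper bounds, we use a direct sum of one-sided examples.

**Theorem 8.** *For $1\le p<\infty$, $d\ge1$, $k\ge2$ and $0<\varepsilon\le1/2$, there is an array for which every ε-summary has size $\Omega_p(dk\,\varepsilon^{-\max(2,p)})$.*

*Proof.* A *gadget* has $m$ slices of its own. Its rows are $R$ copies of the all-ones vector, $R$ copies of the negative of that vector, and a finite set $\mathcal U\subset\mathbb R^m$.

Put $\lfloor k/2\rfloor$ gadgets in each dimension, so there are $g=d\lfloor k/2\rfloor$ in total. A gadget's slices depend only on the index in its own dimension, and they vanish on the rows of the other gadgets. Each cost is thus a one-sided cost times a common factor, which we omit.

A map $\tau:\mathcal U\to\{\pm1\}$ splits a gadget into two clusters. As $R\to\infty$, its cost on slice $t$ tends to $\sum_{u\in\mathcal U}|u_t-\tau(u)|^p$. Keeping the gadget as one cluster costs $(2+o(1))R$ per slice.

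Suppose that for every $R$ there is a summary of size at most $z$. Merging one gadget at a time shows that the weights are bounded, so a subsequence converges. The limit $w$ has at most $z$ nonzero entries and is a summary for the limiting costs. Its restriction $w^j$ to gadget $j$ has total weight $(1\pm\varepsilon)m$.

*First example.* Take $\mathcal U=\{\pm1\}^m$ with $m\ge\varepsilon^{-2}$. In every gadget, compare $\tau(u)=\operatorname{sign}\langle w^j,u\rangle$ with its negative, breaking ties arbitrarily. Divide all costs by $2^{m+p-1}$.

The two true costs sum to $2gm$ and differ by at most $2g\sqrt m$. So the weighted costs differ by at most $4\varepsilon gm$. On the other hand, let $w^j$ have $z_j$ nonzero entries. By Khintchine's inequality and convexity, the weighted costs differ by

$$2\sum_j\mathbb E_u|\langle w^j,u\rangle|\gtrsim\sum_j\frac m{\sqrt{z_j}}\ge gm\sqrt{g/z}.$$

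Thus $z\gtrsim g/\varepsilon^2$.

*Second example.* Let $m$ be the largest even integer with $a=m^{1/p}<1/(8\varepsilon)$. If $m<2$, the first example already suffices. Let $\mathcal U$ consist of the standard basis vectors multiplied by $a$, one for each slice.

If $z\le gm/2$, choose exactly half of all slices so as to include the support of $w$. Assign their rows $+1$ and the remaining rows $-1$, and compare this with the opposite assignment. The true costs are equal. The weighted costs have ratio

$$\frac{m-1+(a+1)^p}{m-1+(a-1)^p}\ge1+\frac1{2a}>1+4\varepsilon\ge\frac{1+\varepsilon}{1-\varepsilon},$$

a contradiction. Hence $z>gm/2\gtrsim g\varepsilon^{-p}$. □

## 4 Other objectives and open cases

The saving depends on the objective. Consider the squared residue of [CC00], which for a slice is $\|(\mathrm{Id}-\Pi_1)A_t(\mathrm{Id}-\Pi_2)\|_F^2$. Take $h$ pairs of rows, $h$ pairs of columns, and $k=2h-1$. For each row pair and column pair, take a slice with a single 1 in their intersection. Merging just those two pairs gives positive cost on that slice alone. All $h^2=\Omega(k^2)$ slices are therefore needed.

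The restriction $p<\infty$ is also necessary. Let the cost be the largest weighted range in any block of any slice, and take $d=1$, $k=2$. The rows are the vertices of an odd cycle. Each edge gives a slice with $+1$ and $-1$ at its ends and 0 elsewhere. Every partition costs 2. If a slice is dropped, a proper 2-coloring of the remaining path has at most half the weighted cost of the one-part partition. So for $\varepsilon<1/3$, all $N$ slices are needed.

For $p\ne2$, Theorems 4 and 8 do not match in the exponent of ε, although both exponents are linear in $p$. We also do not know whether the dependence on $\log N$ can be removed when $d\ge2$. For $p=2$, the remaining gaps are the logarithmic factor and the power of $d$.
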